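# ON ALMOST PSEUDOLINEAR FRACTIONAL FUNCTIONS – THE SHARP STABILITY EXPONENTS

Claude

*Autonomous unpublished manuscript*

*MSC 2020:* 90C26, 90C32, 26B25, 41A17

*Keywords:* Fractional programming, pseudolinearity, stability, implicit function, Dickson polynomial.

*Abstract:* Consider a ratio of polynomials of degree at most $d$ that has no poles or stationary points in a fixed ball, and whose level sets have curvature at most $\varepsilon\le1$ there. We prove that on a fixed smaller ball its normalized gradient is within $C\varepsilon^{1/d}$ of that of a linear fractional function, where $C$ is an absolute constant. Dickson polynomials attain this bound up to an absolute factor whenever the degree and the dimension are at least two. For polynomials we also find the exact exponent for approximation by functions of $k$ linear forms, $k$ being less than the dimension: it is $1/\lceil d/k\rceil$. For well-conditioned quadratic fractional functions it is enough to test the curvature at no more than four points with separated values, and the exact exponent is $1/2$.

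## 1. Introduction

Since the work of Martos [9], linear fractional functions have been the basic examples of pseudolinear functions. General characterizations of pseudolinearity were given by Rapcsák [11] and Komlósi [6]. Within several classes of quadratic fractional functions, the pseudolinear members were determined by Cambini and Carosi [3], Carosi and Martein [4] and Rapcsák [12]. All of them are functions of a single linear fractional function. Komlósi [7] showed that in these classes two or three points are enough to force this form. His argument rests on the vanishing of the Hessian of the implicit function that describes a level set.

The exact phenomenon is not confined to degree two. That a pseudolinear rational function depends on one linear fractional function is in substance a case of Bertini's theorem on reducible pencils (see [5], and [10] for pencils with finitely many members made of hyperplanes). Similarly, a quasiconvex polynomial of odd degree on $\mathbb R^n$ is a function of one linear form [1].

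This paper determines how much of this rigidity survives when the Hessian of the implicit function is only small. On suitable compact families, Łojasiewicz's inequality [2] gives a Hölder estimate with an unspecified exponent. We know of no earlier result that identifies the exponent or is uniform in the degree and the dimension.

Let $n\ge2$, and let $B_r\subset\mathbb R^n$ be the open Euclidean ball of radius $r$ about the origin. A *fractional function of degree at most $d$* is a quotient $f=P/Q$ of real polynomials of degree at most $d$, with $Q>0$ on the set considered. For $d=1$ it is called *linear fractional*.

**Definition 1.** At a point where $\nabla f(x)\ne0$, put $\nu_f(x)=\nabla f(x)/|\nabla f(x)|$ and
$$\kappa_f(x)=\max\left\{\frac{|v^T\nabla^2f(x)v|}{|\nabla f(x)|}:\ |v|=1,\ v^T\nabla f(x)=0\right\}.$$

If the level set through $x$ is written as a graph over its tangent hyperplane, then $\kappa_f(x)$ is the norm of the Hessian of the implicit function. By [7, Props. 1 and 3], a $C^2$ function without stationary points is pseudolinear on an open convex set if and only if $\kappa_f\equiv0$ there.

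**Definition 2.** If $f$ has no stationary point in $B_1$, put
$$\Delta(f)=\inf_\lambda\ \sup_{x\in B_1}|\nu_f(x)-\nu_\lambda(x)|,$$
where $\lambda$ runs over the nonconstant linear fractional functions on $B_1$.

Neither quantity changes when $f$ is replaced by $\rho\circ f$, where $\rho$ is $C^2$ and $\rho'>0$.

Our main result (Ths. 1 and 2) concerns the fractional functions of degree at most $d$, $d\ge2$, that have no stationary point in $B_{50}$ and satisfy $\kappa_f\le\varepsilon\le1$ there. Over this class,
$$c\,\varepsilon^{1/d}\le\sup_f\Delta(f)\le C\,\varepsilon^{1/d}$$
with absolute constants $c,C>0$. No quantitative bound is imposed on the coefficients, the denominator or the gradient. The radius 50 is only a convenient choice. Ths. 3 and 4 give the exact exponents for polynomials when $k$ linear forms are allowed. Th. 5 returns to the quadratic classes of [7].

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript. No constant depends on $n$.

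## 2. Local analysis of almost pseudolinear functions

The derivative of $\nu_f$ in a tangent direction $\xi$ is the tangential component of $\nabla^2f\,\xi/|\nabla f|$. Hence, along a curve $\gamma$ lying in a level set,
$$|(\nu_f\circ\gamma)'|\le\kappa_f(\gamma)\,|\gamma'|.\tag{1}$$
For a function $F(t,y)$ of two variables we have $\kappa_F=|E(F)|/|\nabla F|^3$, where
$$E(F)=F_y^2F_{tt}-2F_tF_yF_{ty}+F_t^2F_{yy}.\tag{2}$$

The first lemma says that the implicit functions exist on a long interval and are almost affine.

**Lemma 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $f\in C^2(B_{50})$ have no stationary point, let $\kappa_f\le\varepsilon\le\varepsilon_0$, and put $e=\nu_f(0)$. Then for $|t|\le4$ the vector $\nabla f(te)$ is a positive multiple of $e-a(t)$, where $a$ is continuous, $a(t)\perp e$, $a(0)=0$ and $|a(t)|\le1/4$.*

*Moreover, for every unit vector $v\perp e$ there is a function $p_t(y)$, continuous in $(t,y)\in[-4,4]\times[-20,20]$, such that $\gamma=p_t(y)e+yv$ satisfies*
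$$f(\gamma)=f(te),\qquad|\nu_f(\gamma)-\nu_f(te)|\le C\varepsilon,\qquad|p_t(y)-t-y\,v^Ta(t)|\le C\varepsilon.\tag{3}$$

**Proof.** Write $\nu=\nu_f$. Let $T\in(0,4]$ be maximal such that $e^T\nu(te)\ge3/4$ on $[-T,T]$. On this interval define $a(t)=e-\nu(te)/e^T\nu(te)$, and let $p_t$ solve
$$p'=-\frac{v^T\nu(pe+yv)}{e^T\nu(pe+yv)},\qquad p(0)=t.$$
The curve $\gamma(y)=p_t(y)e+yv$ lies in a level set. As long as $e^T\nu(\gamma)>1/2$ and $|y|\le20$, we have $|\gamma'|\le2$. Thus $|\gamma|\le44$, and (1) gives $|\nu(\gamma)-\nu(te)|\le40\varepsilon<1/8$. So the solution exists on $[-20,20]$, and it depends continuously on $t$. Also $p_t'(0)=v^Ta(t)$ and $|p_t'(y)-p_t'(0)|\le C\varepsilon$. This proves (3) for $|t|\le T$.

The function $f(te)$ is strictly increasing on $[-T,T]$. Hence, for $t\ne0$, the graphs of $p_t$ and $p_0$ are disjoint, and $p_t-p_0$ has the sign of $t$. Taking $y=\pm20$ in (3), we get $20|v^Ta(t)|\le|t|+C\varepsilon$ for every $v$. If $\varepsilon_0$ is small, it follows that $|a(t)|\le1/4$. Then $e^T\nu(te)=(1+|a(t)|^2)^{-1/2}>3/4$ on $[-T,T]$, and maximality gives $T=4$. $\Diamond$

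The next lemma bounds $\Delta$ from below in our examples.

**Lemma 2.** *Let $f$ depend only on $x_1,x_2$ and have no stationary point in $B_1$. Let $m(t)$ be the value of $\partial_2f/\partial_1f$ at $(t,0,\dots,0)$. If $m(t)$ is defined and $|m(t)|\le1$ for $t=0,\pm1/2$, then*
$$\Delta(f)\ge c\,|m(1/2)-2m(0)+m(-1/2)|.$$

**Proof.** Let $\lambda=\ell_1/\ell_2$ be as in Definition 2, and put $\delta=\sup_{B_1}|\nu_f-\nu_\lambda|$. The second difference has modulus at most 4, so we may assume $\delta\le1/4$. At the three points, the first coordinate of $\nu_f$ has modulus at least $1/\sqrt2$. Hence $\partial_1\lambda\ne0$ there, and $\partial_2\lambda/\partial_1\lambda$ differs from $m$ by at most $C\delta$. On the first axis, $\ell_2^2\partial_1\lambda$ is constant and $\ell_2^2\partial_2\lambda$ is affine. Their quotient therefore has second difference zero, and the claim follows. $\Diamond$

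We also need a crude form of the classical Chebyshev inequality for polynomials.

**Proposition 1.** *Let $q$ be a polynomial in one variable of degree at most $d$, where $d\ge1$, and let $J\subseteq[-1,1]$ be a closed interval of length $\omega>0$. Then the moduli of the coefficients of $q$ have sum at most $(12/\omega)^d\max_J|q|$.*

**Proof.** Interpolate at $d+1$ equally spaced points of $J$. The coefficient sum of the $i$-th Lagrange basis polynomial is at most $2^d(d/\omega)^d/(i!(d-i)!)$. These bounds add up to $(4d/\omega)^d/d!\le(12/\omega)^d$. $\Diamond$

Let $G$ be a polynomial of degree at most $d$ on $\mathbb R^n$. Restricting it to the lines through a point $z$, we obtain for $r\le R$
$$\sup_{z+B_R}|G|\le(6R/r)^d\sup_{z+B_r}|G|,\qquad|\nabla G(z)|\le\frac{6^d}{r}\sup_{z+B_r}|G|.\tag{4}$$

For polynomials in one or two variables, $\|G\|$ denotes the Euclidean norm of the coefficient vector. In two variables, $|G|$ and $|\nabla G|$ are at most $C^d\|G\|$ on $[-5,5]^2$. Conversely, rescaling and applying Prop. 1 in each variable gives
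$$\|G\|\le C^d\sup_S|G|\tag{5}$$
for every axis-parallel square $S\subset[-5,5]^2$ of side $1/4$.

## 3. Stability of pseudolinearity for fractional functions

### 3.1. Fractional functions of arbitrary degree

If two straight level lines of $P/Q$ with different values meet, then $P$ and $Q$ both vanish at the common point. This familiar property of pencils of curves has an approximate version. If the level lines are far from concurrent, their intersection points are so spread out that $P$ and $Q$ would have to be small everywhere. The following lemma makes this precise.

**Lemma 3.** *If the function $f$ of Lemma 1 is a fractional function of degree at most $d$, then*
$$|a(t)-t\,a(2)/2|\le C\varepsilon^{1/d}\qquad\text{for }|t|\le2.$$

**Proof.** Fix a unit vector $v\perp e$ and put $b(t)=v^Ta(t)$. It is enough to prove the inequality for $b$. Restrict $P$ and $Q$ to the plane of the points $\tau e+yv$, and consider in the $(\tau,y)$ coordinates the arcs and segments
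$$\Gamma_t=\{(p_t(y),y):|y|\le1\},\qquad S_t=\{(t+yb(t),y):|y|\le1\}.$$
Let $I\subset[-4,4]$ be a closed interval of length $1/2$ with midpoint $t_0$. By (3), the bound $|b|\le1/4$ and the intermediate value theorem, each of the families $(\Gamma_t)_{t\in I}$ and $(S_t)_{t\in I}$ covers the square $|\tau-t_0|\le1/8$, $|y|\le1/8$. Here we decrease $\varepsilon_0$ if necessary. Thus (5) applies to the union of either family.

*Step 1: separation of the levels.* The restrictions of $P$ and $Q$ are linearly independent, since $f(te)$ is strictly increasing. We normalize the auxiliary function of [7] by setting
$$G_t=\frac{P-f(te)Q}{\|P-f(te)Q\|}.$$
This polynomial vanishes on $\Gamma_t$. As $t$ increases, it moves monotonically along an open half of the unit circle in the span of $P$ and $Q$. Let $\theta(t)$ be its polar angle, oriented so that $\theta$ increases. Then $\theta(4)-\theta(-4)<\pi$.

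For $I$ and $t_0$ as above and $t\in I$, we have on $\Gamma_t$
$$|G_{t_0}|=|G_{t_0}-G_t|\le C^d|\theta(t)-\theta(t_0)|.$$
Since $\|G_{t_0}\|=1$, (5) shows that $\theta$ increases by at least $C^{-d}$ on $I$. Apply this to $[2,5/2]$ and to $[3,7/2]$. For
$$t\in[5/2,3],\qquad s\in[-2,2],\tag{6}$$
we get $C^{-d}\le\theta(t)-\theta(s)\le\pi-C^{-d}$. Consequently the fixed polynomial $G=G_0$ can be written as
$$G=\alpha G_t+\alpha'G_s,\qquad|\alpha|,|\alpha'|\le C^d.\tag{7}$$

*Step 2: the intersection points.* For a polynomial $H(\tau,y)$ of degree at most $d$, let $\widehat H(\tau,y,z)=z^dH(\tau/z,y/z)$ be its homogenization, and put
$$H^{[t]}(\eta)=\widehat H(\eta t+b(t),1,\eta).$$
The coefficients of $H^{[t]}$ are those of $y\mapsto H(t+yb(t),y)$ in reverse order. By (3), $|G_t|\le C^d\varepsilon$ on $S_t$. Prop. 1 therefore gives
$$|G_t^{[t]}(\eta)|\le C^d\varepsilon\qquad\text{for }|t|\le4,\ |\eta|\le1.\tag{8}$$

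For $t,s$ as in (6), define
$$\eta(t,s)=-\frac{b(t)-b(s)}{t-s}\in[-1,1].$$
At $\eta=\eta(t,s)$ we have $\eta t+b(t)=\eta s+b(s)$, and hence $H^{[t]}(\eta)=H^{[s]}(\eta)$ for every $H$. By (7) and (8),
$$|G^{[t]}(\eta(t,s))|\le C^d\varepsilon.\tag{9}$$

*Step 3: the intersection points cluster.* For fixed $t\in[5/2,3]$, the numbers $\eta(t,s)$ with $|s|\le2$ fill a closed interval, whose length depends continuously on $t$. Let $\omega$ be the least of these lengths. If $\omega>0$, then (9) and Prop. 1 give $|G|\le C^d\varepsilon\,\omega^{-d}$ on $S_t$ for every $t\in[5/2,3]$. By (5),
$$1=\|G\|\le C^d\varepsilon\,\omega^{-d}.$$
So in every case $\omega\le C\varepsilon^{1/d}$.

Choose $t$ at which the minimum is attained. Since $b(s)=b(t)+(t-s)\eta(t,s)$, the function $b$ is within $5\omega$ of an affine function on $[-2,2]$. Therefore
$$|b(s)-b(0)-s(b(2)-b(0))/2|\le20\omega$$
on that interval. As $b(0)=0$, the proof is complete. $\Diamond$

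**Theorem 1.** *Let $f$ be a fractional function of degree at most $d$ on $B_{50}$, with no stationary point and with $\kappa_f\le\varepsilon\le1$ there. Then*
$$\Delta(f)\le C\varepsilon^{1/d}.$$
*If $\varepsilon\le\varepsilon_0$, there are also a linear fractional function $\lambda$ and a strictly increasing function $\rho$ such that $|\rho^{-1}(f(x))-\lambda(x)|\le C\varepsilon^{1/d}$ on $B_1$.*

**Proof.** Since $\Delta(f)\le2$ and $\varepsilon^{1/d}\ge\varepsilon$, we may assume $\varepsilon\le\varepsilon_0$. In the notation of Lemma 1, put
$$\beta=\frac{a(2)}2,\qquad\lambda(x)=\frac{e^Tx}{1+\beta^Tx},\qquad\rho(t)=f(te)\quad(|t|\le2).$$
Note that $\beta\perp e$ and $|\beta|\le1/8$.

Let $x=\tau e+yv\in B_1$, where $v\perp e$ is a unit vector. By (3), $p_{-2}(y)<\tau<p_2(y)$. Hence $\tau=p_t(y)$ for some $|t|\le2$, and $f(x)=\rho(t)$. By (3) and Lemma 3,
$$|\tau-t(1+\beta^Tx)|\le C\varepsilon^{1/d}.$$
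Thus $|\lambda(x)-t|\le C\varepsilon^{1/d}$, which is the second assertion.

The gradient $\nabla\lambda(x)$ is a positive multiple of $e-\lambda(x)\beta$. This vector is within $C\varepsilon^{1/d}$ of $e-a(t)$, and both have norm at least one. So $|\nu_\lambda(x)-\nu_f(te)|\le C\varepsilon^{1/d}$. Finally, $|\nu_f(te)-\nu_f(x)|\le C\varepsilon$ by (3). $\Diamond$

To show that Th. 1 cannot be improved, we use the Dickson polynomials [8]. The idea that a power sum isolates the dominant root of an equation goes back to Daniel Bernoulli's method for computing roots. In our setting the dominant root is a pseudolinear function of the coefficients.

**Theorem 2.** *For all $n,d\ge2$ and $0<\varepsilon\le1$ there is a polynomial $f$ of degree $d$ on $\mathbb R^n$, with no stationary point in $B_{50}$ and with $\kappa_f\le\varepsilon$ there, such that*
$$\Delta(f)\ge c\,\varepsilon^{1/d}.$$

**Proof.** Let $0<s\le s_0$, where $s_0$ is a small absolute constant, and put
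$$X=1+x_1/200,\qquad Y=sx_2.\tag{10}$$
Let $U,V$ be the roots of $u^2-Xu+Y=0$, and let
$$f=U^d+V^d=X^d-dX^{d-2}Y+(\text{terms divisible by }Y^2).$$
This is a polynomial of degree $d$.

On the complex polydisc $|x_1|,|x_2|\le100$ we take $U=\frac X2\bigl(1+\sqrt{1-4Y/X^2}\bigr)$. This function is holomorphic, and $|U-X|=|V|\le Cs$. Therefore
$$g=U\bigl(1+(V/U)^d\bigr)^{1/d}$$
is holomorphic too, and $|g-U|\le(Cs)^d$. By Cauchy's estimates, the first and second derivatives of $g-U$ are at most $(Cs)^d$ on $B_{50}$, and those of $U-X$ are at most $Cs$.

In particular, $g>0$ and $\partial_1g\ge1/400$ on $B_{50}$. Since $f=g^d$, the function $f$ has no stationary point there, and $\kappa_f=\kappa_g$. The level set $U=u$ lies in the hyperplane $u^2-Xu+Y=0$, so $E(U)=0$. By (2), $\kappa_f\le(C_1s)^d$ for an absolute constant $C_1\ge1/s_0$. Choose $s=\varepsilon^{1/d}/C_1$.

On the first axis, $\partial_2f/\partial_1f=-200s/X$. Lemma 2 gives $\Delta(f)\ge cs$. $\Diamond$

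### 3.2. Polynomials and functions of $k$ linear forms

One may hope for a better exponent by allowing more than one intermediate variable. For polynomials this gain can be determined exactly. For a nonconstant polynomial $f$ and $1\le k<n$, put
$$\delta_k(f)=\min_{\dim L=k}\ \frac{\sup_{B_1}\operatorname{dist}(\nabla f,L)}{\sup_{B_1}|\nabla f|},$$
where $L$ runs over linear subspaces. If $\pi$ is the orthogonal projection onto a minimizing subspace, then
$$|f(x)-f(\pi x)|\le\delta_k(f)\sup_{B_1}|\nabla f|\qquad\text{on }B_1.$$
Thus $\delta_k$ controls the distance from $f$ to a function of $k$ linear forms.

The exponent comes from the following algebraic fact. The degree of a rational function of one variable means the larger of the degrees of its numerator and denominator in lowest terms.

**Lemma 4.** *Let $2\le K\le d$ and $F(t,y)=\sum_{j=0}^KF_j(t)y^j$, where $F_j$ is a polynomial of degree at most $d-j$ and $W=F_0'\not\equiv0$. If $E(F)$ is divisible by $y^{K-1}$, then $b=F_1/W$ has degree at most $(d-1)/K$.*

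**Proof.** For any series $\sum F_j(t)y^j$ and any $j\ge2$, the coefficient of $y^{j-2}$ in (2) has the form
$$j(j-1)W^2F_j+R_j,\tag{11}$$
where $R_j$ is a universal polynomial in $W,F_1,\dots,F_{j-1}$ and their derivatives. So the hypothesis determines $F_2,\dots,F_K$ from $F_0$ and $F_1$.

Near a point $(t_0,0)$ with $W(t_0)\ne0$, define $u(t,y)$ by $u=t+yb(u)$, and put $g=F_0(u)$. The level curves of $g$ are straight, so $E(g)=0$. Lagrange's inversion formula [13, §7.32] states that
$$g(t,y)=F_0(t)+\sum_{j\ge1}\frac{y^j}{j!}\,\frac{d^{j-1}}{dt^{j-1}}\bigl(b(t)^jW(t)\bigr).$$
The first two coefficients are $F_0$ and $F_1$. By (11), $g$ and $F$ agree up to order $K$, and so $(b^KW)^{(K-1)}=K!\,F_K$. Hence $b^KW$ is a polynomial of degree at most $d-1$.

We may assume $b\ne0$. Write $b=b_1/b_0$ in lowest terms. Then $b_0^K$ divides $W$, and $b_1^K$ divides $b^KW$. Both $K\deg b_0$ and $K\deg b_1$ are therefore at most $d-1$. $\Diamond$

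**Theorem 3.** *Let $d\ge2$ and $1\le k<n$. Let $f$ be a nonconstant polynomial of degree at most $d$, with $\kappa_f\le\varepsilon\le1$ at all nonstationary points of $B_1$. Then*
$$\delta_k(f)\le C_d\,\varepsilon^{1/\lceil d/k\rceil}.$$

**Proof.** Put $K=\lceil d/k\rceil$ and normalize so that $\sup_{B_1}|\nabla f|=1$. Apply (4) to the directional derivatives of $f$. It shows that $\nabla f$ and $\nabla^2f$ are bounded by $C_d$ on $B_2$, and that $|\nabla f(x_0)|\ge c_d$ for some $x_0\in B_{1/2}$. Put $e=\nu_f(x_0)$, and define
$$(\mathcal Av)(t)=v^T\nabla f(x_0+te).$$
This is a linear map from $\mathbb R^n$ into the $d$-dimensional Euclidean space of polynomials of degree less than $d$. We have $\|\mathcal A\|\le C_d$, and $W=\mathcal Ae$ satisfies $\|W\|\ge c_d$. Let $\sigma$ be the $(k+1)$-st largest singular value of $\mathcal A$, with $\sigma=0$ if $k\ge d$.

*Step 1: $\sigma^K\le C_d\varepsilon$.* We may assume $k<d$, so that $2\le K\le d$. Suppose the inequality fails. Then, for some fixed $d$ and $k$, there is a sequence of such polynomials, in possibly varying dimensions, with $\sigma>0$ and $\varepsilon/\sigma^K\to0$. We suppress the index of the sequence.

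There is a subspace of dimension $k+1$ on which $\|\mathcal Av\|\ge\sigma|v|$. Its image contains orthonormal polynomials $A_1,\dots,A_k$ orthogonal to $W$. Thus $\mathcal Av_i=\sigma A_i$ for some $v_i$ with $|v_i|\le1$. Along a subsequence, $W\to W^*$ and $A_i\to A_i^*$, and the $k+1$ limits are linearly independent.

Divide these limits by their greatest common divisor $D$. The quotients are still independent, so one of them has degree at least $k$. For $(\alpha_1,\dots,\alpha_k)$ outside finitely many proper subspaces of $\mathbb R^k$, the polynomial $\sum\alpha_iA_i^*/D$ has no common complex zero with $W^*/D$ and has degree $\max_i\deg(A_i^*/D)$. Fix such a vector with $\sum|\alpha_i|\le1$. Then
$$\deg\frac{\sum\alpha_iA_i^*}{W^*}\ge k.\tag{12}$$

For each member of the sequence, put $v=\sum\alpha_iv_i$ and
$$\Phi(t,y)=f(x_0+te+yv)-f(x_0).$$
We have $E(\Phi)=\xi^T\nabla^2f\,\xi$, where $\xi=\Phi_ye-\Phi_tv$. For $|t|,|y|\le1/4$ the vector $\xi$ is orthogonal to $\nabla f$, has norm at most 2, and vanishes at stationary points. Thus $|E(\Phi)|\le4\varepsilon$ there. Since $E(\Phi)$ has degree at most $3d$, (5) gives $\|E(\Phi)\|\le C_d\varepsilon$.

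Now rescale by setting $F(t,y)=\Phi(t,y/\sigma)=\sum F_j(t)y^j$. Then
$$\deg F_j\le d-j,\qquad F_0(0)=0,\qquad F_0'=W,\qquad F_1=\sum\alpha_iA_i.$$
Since $E(F)(t,y)=\sigma^{-2}E(\Phi)(t,y/\sigma)$, the coefficient of $y^{j-2}$ in $E(F)$ has norm at most $C_d\varepsilon\sigma^{-j}$. This tends to zero for $2\le j\le K$, because $\sigma\le C_d$.

The polynomials $F_0$ and $F_1$ converge. Suppose that $F_0,\dots,F_{j-1}$ converge, where $2\le j\le K$. By (11), $F_j$ converges uniformly on a compact interval where $W^*\ne0$, and hence coefficientwise. So $F_0,\dots,F_K$ all converge, and their limits satisfy the hypotheses of Lemma 4. With (12), this gives $Kk\le d-1$, contrary to the definition of $K$.

*Step 2: from the line to the ball.* Choose a $k$-dimensional subspace $L$ such that $\|\mathcal Aw\|\le\sigma$ for all unit vectors $w\perp L$. Choose $r\le1/2$, depending only on $d$, such that $e^T\nabla f\ge c_d/2$ on $x_0+B_r$.

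In any plane containing the line $x_0+\mathbb Re$, the implicit functions have slope at most $2/c_d$ inside this ball. So there is $r'>0$, depending only on $d$, such that every $x\in x_0+B_{r'}$ is joined to a point $x_0+te$ by a level curve of length at most $C_d$ lying in $x_0+B_r$. For a unit vector $w\perp L$, (1) now gives
$$|w^T\nabla f(x)|\le|w^T\nu_f(x)|\le|w^T\nu_f(x_0+te)|+C_d\varepsilon\le C_d(\sigma+\varepsilon).$$
By (4), the same bound holds on $B_1$ with a larger $C_d$. Step 1 completes the proof. $\Diamond$

**Theorem 4.** *For all $d\ge2$, $1\le k<n$ and $0<\varepsilon\le1$ there is a polynomial $f$ of degree at most $d$ on $\mathbb R^n$, with no stationary point in $B_1$ and with $\kappa_f\le\varepsilon$ there, such that*
$$\delta_k(f)\ge c_d\,\varepsilon^{1/\lceil d/k\rceil}.$$

**Proof.** Every $k$-dimensional subspace is orthogonal to some unit vector $w$ in the span of the first $k+1$ coordinate vectors. We bound $\sup_{B_1}|w^T\nabla f|$ from below for all such $w$.

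If $k\ge d$, take $f=x_1+\frac\varepsilon2(x_2^2+\dots+x_{k+1}^2)$. On $B_1$ we have $1\le|\nabla f|\le\sqrt2$ and $\kappa_f\le\varepsilon$. Moreover,
$$\sup_{B_1}|w^T\nabla f|=|w_1|+\varepsilon\sqrt{1-w_1^2}\ge\varepsilon.$$

Now let $k<d$, so that $K=\lceil d/k\rceil\ge2$. Put $X=1+x_1/4$ and $Y_i=sx_{i+1}$ for $1\le i\le k$. Let $f$ be the sum of the $d$-th powers of the roots of
$$u^{k+1}-Xu^k+Y_1u^{k-1}+\dots+Y_k=0.\tag{13}$$
By Newton's identities, $f$ is a polynomial of degree $d$.

Consider complex $X$ and $Y=(Y_1,\dots,Y_k)$ with $|X-1|\le1/2$ and $|Y|\le c_d$. By Rouché's theorem, $k$ roots of (13) have modulus at most $C_d|Y|^{1/k}$. The remaining root $U$ is simple and holomorphic in $(X,Y)$, and it equals $X$ when $Y=0$. The holomorphic function $f-U^d$ is bounded by $C_d|Y|^{d/k}$. Its Taylor series in $Y$ therefore has no term of degree less than $K$, and so
$$|f-U^d|\le C_d|Y|^K.$$

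For $s\le c_d$, Cauchy's estimates show that the first and second derivatives of $f-U^d$ with respect to $x$ are at most $C_ds^K$ on $B_1$. On this ball $U$ is real and positive, $\partial_1(U^d)\ge c_d$, and the first and second derivatives of $U^d$ are at most $C_d$. By (13), the level sets of $U^d$ lie in hyperplanes. Hence $f$ has no stationary point in $B_1$, and $\kappa_f\le C_ds^K$. Choose $s=c_d\varepsilon^{1/K}$ with $c_d$ so small that $\kappa_f\le\varepsilon$.

Since $K\ge2$, the gradients of $f$ and $U^d$ agree on the first axis. Differentiating $U=X-\sum Y_iU^{-i}$, we find there
$$w^T\nabla f=d\left(\frac{w_1}4X^{d-1}-s\sum_{i=1}^kw_{i+1}X^{d-1-i}\right).$$
The powers of $X$ are linearly independent, so the supremum of the modulus of this expression over $|x_1|<1$ is at least $c_ds$. As $|\nabla f|\le C_d$ on $B_1$, the theorem follows. $\Diamond$

**Remark.** By Ths. 3 and 4, an estimate linear in $\varepsilon$ holds if and only if $k\ge d$. The constant $C_d$ in Th. 3 comes from compactness and is not explicit. The theorem does not extend as it stands to general denominators, since linear fractional functions already violate it for $k=1$. We have not determined the corresponding exponents for general fractional functions.

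### 3.3. Komlósi's theorems on quadratic fractional functions

Komlósi [7, Ths. 4–6] obtains closed forms from local pseudolinearity at nonstationary points with different function values. Three points suffice when the denominator is affine, and two when it is the square of an affine function. We show that the same numbers of points give an approximate result, and that a square root is necessarily lost.

Write $\tilde x=(x,1)\in\mathbb R^{n+1}$ and
$$P(x)=\tfrac12\tilde x^TM\tilde x,\qquad Q(x)=\tfrac12\tilde x^TN\tilde x,\qquad r=\min(\operatorname{rank}N,3),$$
where $M$ and $N$ are symmetric matrices. Thus $r=1$ in the Carosi–Martein class and $r=2$ in the Cambini–Carosi class.

**Theorem 5.** *Let $f=P/Q$ be as above and let $\Lambda\ge1$. Assume that $M$ and $N$ have operator norm at most $\Lambda$, and that $Q\ge1/\Lambda$ and $|\nabla f|\ge1/\Lambda$ on $B_{50}$. Suppose that $\kappa_f\le\varepsilon\le1$ at $r+1$ points of $B_{50}$ whose function values differ pairwise by at least $1/\Lambda$. Then*
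$$\Delta(f)\le C_\Lambda\sqrt\varepsilon.$$
*For each $r=1,2,3$ and every sufficiently large fixed $\Lambda$, the exponent $1/2$ cannot be increased, even if $\kappa_f\le\varepsilon$ is assumed throughout $B_{50}$.*

**Proof.** The quantities $Q$, $|f|$ and $|\nabla f|$ are at most $C_\Lambda$ on $B_{50}$. Put $M_z=M-zN$. If $z=f(x)$, $v\perp\nabla f(x)$ and $w\in\mathbb R^n$, then differentiating $P-zQ=Q\,(f-z)$ gives
$$\tilde x^TM_z\tilde x=0,\qquad\tilde x^TM_z(w,0)=Q\,w^T\nabla f,\qquad(v,0)^TM_z(v,0)=Q\,v^T\nabla^2f\,v.\tag{14}$$

Let $z_0,\dots,z_r$ be the values at the test points. At the $i$-th test point $x$, the vector $\tilde x$ and the tangent vectors $(v,0)$ span a hyperplane of $\mathbb R^{n+1}$. By (14), the form $M_{z_i}$ has norm at most $C_\Lambda\varepsilon$ on this hyperplane. A symmetric form that vanishes on a hyperplane has rank at most two. So $M_{z_i}$ is within $C_\Lambda\varepsilon$ of a matrix of rank at most two. This is an approximate, homogeneous version of [7, Th. 3(i)].

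Now take any $x\in B_{50}$ and any unit vector $v\perp\nabla f(x)$. Let $T$ be the matrix with columns $\tilde x$, $(v,0)$ and $(\nu_f(x),0)$. The polynomial $q(z)=\det(T^TM_zT)$ has degree at most $r$, and $|q(z_i)|\le C_\Lambda\varepsilon$ for all $i$. Interpolation gives $|q(f(x))|\le C_\Lambda\varepsilon$. On the other hand, by (14),
$$q(f(x))=-Q(x)^3\,|\nabla f(x)|^2\,v^T\nabla^2f(x)v.$$
Hence $\kappa_f\le C_\Lambda\varepsilon$ on $B_{50}$. The estimate now follows from Th. 1 if $C_\Lambda\varepsilon\le1$, and from $\Delta(f)\le2$ otherwise.

For the last assertion, take $X,Y$ from (10) and consider, for $r=1,2,3$ respectively,
$$f=\frac{1+XY}{X^2},\qquad f=\frac{X^2+Y}{X},\qquad f=\frac{X^2+Y}{1+X^2+Y^2}.$$
For small $s>0$ these functions satisfy the conditions involving $\Lambda$, with one fixed $\Lambda$ and fixed test points on the first axis. The variable $x_2$ enters only through $Y=sx_2$, so (2) gives $\kappa_f\le Cs^2$ on $B_{50}$. On the first axis, $\partial_2f/\partial_1f$ equals
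$$-100sX^2,\qquad200s/X,\qquad100s(X+1/X),$$
respectively. In each case Lemma 2 gives $\Delta(f)\ge cs$. $\Diamond$

## References

[1] AHMADI, A. A., OLSHEVSKY, A., PARRILO, P. A. and TSITSIKLIS, J. N.: NP-hardness of deciding convexity of quartic polynomials and related problems, *Mathematical Programming* **137** (2013), 453–476.

[2] BOCHNAK, J., COSTE, M. and ROY, M.-F.: Real Algebraic Geometry, Springer, 1998.

[3] CAMBINI, R. and CAROSI, L.: On generalized linearity of quadratic fractional functions, *Journal of Global Optimization* **30** (2004), 235–251.

[4] CAROSI, L. and MARTEIN, L.: On the pseudoconvexity and pseudolinearity of some classes of fractional functions, *Optimization* **56** (2007), 385–398.

[5] KLEIMAN, S. L.: Bertini and his two fundamental theorems, *Rend. Circ. Mat. Palermo (2) Suppl.* **55** (1998), 9–37.

[6] KOMLÓSI, S.: First and second order characterization of pseudolinear functions, *European Journal of Operational Research* **67** (1993), 278–286.

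[7] KOMLÓSI, S.: On pseudolinear fractional functions – the implicit function approach, *Mathematica Pannonica* **20** (2009), 257–274.

[8] LIDL, R., MULLEN, G. L. and TURNWALD, G.: Dickson Polynomials, Longman, 1993.

[9] MARTOS, B.: Hyperbolic programming, *Naval Research Logistics Quarterly* **11** (1964), 135–155.

[10] PEREIRA, J. V. and YUZVINSKY, S.: Completely reducible hypersurfaces in a pencil, *Advances in Mathematics* **219** (2008), 672–688.

[11] RAPCSÁK, T.: On pseudolinear functions, *European Journal of Operational Research* **50** (1991), 353–360.

[12] RAPCSÁK, T.: On pseudolinearity of quadratic fractional functions, *Optimization Letters* **1** (2007), 193–200.

[13] WHITTAKER, E. T. and WATSON, G. N.: A Course of Modern Analysis, 4th ed., Cambridge University Press, 1927.
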